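\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\gex}{\gamma_{\mathrm{ex}}}
\newcommand{\gsf}{\gamma_{\mathrm{sf}}}
\newcommand{\glin}{\gamma_{\mathrm{lin}}}
\newcommand{\gad}{\gamma_{\mathrm{ad}}}

\title{$H_\infty$ control of It\^o stochastic systems with exogenous
disturbances via nonlinear state feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$H_\infty$ state feedback is considered for a linear It\^o system with
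state-dependent noise when the disturbance is exogenous, that is, independent
of the noise. The usual generalized algebraic Riccati equation guards against
disturbances that react to the noise, and its attenuation level can exceed the
one needed here by any factor. For a known, mean square stabilizable system with
positive definite weights, two Riccati equations solved in sequence give a lower
bound on the gain of every causal controller. Under an algebraic condition, a
nonlinear and possibly randomized controller that measures only the state is
shown to come arbitrarily close to this bound and to tolerate small model errors.
The condition holds for almost all systems with fewer Brownian motions than
states, even if the disturbance acts in every direction, and it cannot be
omitted. Finally, linear feedback is shown not to be optimal in general. With $n$
states it loses at most a factor $\sqrt{4n^2+1}$. For $n\ge3$ the loss can be
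arbitrarily close to $2n-2$, even for dynamic and time-varying linear controllers.
\end{abstract}

\section{Introduction}
$H_\infty$ control limits the energy that an unknown disturbance can transfer to
the output of a system. For a deterministic linear system with measured state,
the best attenuation level is determined by one Riccati equation and is
approached by constant gains. Dynamics, time variation and nonlinearity in the
controller bring no improvement \citep{KP86,KPR88,DGKF89,BB95}.
\citet{HP98} and \citet{CZ04} developed the corresponding theory for It\^o
systems with multiplicative noise, where a generalized algebraic Riccati equation
(GARE) takes the central place. \citet{SJ24} and \citet{GJZ24} gave learning
methods for the GARE. \citet{XS26} and \citet{XYM26} studied versions with
partial information.

In this theory the disturbance may react to the noise, and the worst disturbance
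is a feedback of the random state. \citet[Remark~4]{GJZ24} point out that actual
disturbances do not follow the state, and for this reason they learn off-policy.
Their observation also bears on the control objective. A gust or a load change
may have an unfavourable waveform, but it does not observe the internal noise of
the plant. Without noise the distinction is immaterial, since each disturbance
feedback produces one fixed waveform. With noise it raises two questions: what is
the best attenuation of exogenous disturbances, and which controllers achieve it?

The closest earlier work concerns deterministic inputs in stochastic linear
quadratic (LQ) problems. \citet{Y13} solved mean-field LQ problems by separating
the mean of the state from its fluctuation. \citet{HT19} obtained two Riccati
equations for a system with one deterministic and one random control.
\citet{HH17} used deterministic $\mathcal L_2$ disturbances in robust mean field
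games. The separation of mean and fluctuation below comes from this literature.
It leads to a feedback of both $x(t)$ and $\Ex x(t)$. In the present problem,
however, $\Ex x(t)$ depends on the unknown disturbance, and the controller sees
only one sample path, in which disturbance and noise are added together. The main
task is to tell them apart, uniformly over all square integrable disturbances.
The contributions are as follows, all for a known, mean square stabilizable
system with positive definite weights.

1) Under an algebraic condition (Assumption~\ref{as2}), the effect of an
exogenous disturbance is recovered exactly from one path of the state and the
control. No smoothness of the disturbance is needed, and it may act in the
direction of the noise. For a controllable system with one Brownian motion, noise
matrix $A_1$ and disturbance matrix $E$, the condition holds unless $A_1^2$ is a
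multiple of $A_1$ and $\ran A_1\subset\ran E$.

2) Under the same condition, the optimal attenuation over all causal, possibly
randomized state feedback controllers is determined exactly
(Theorem~\ref{th1}). Measuring the disturbance would not improve it, and the
controllers that approach it are robust to small model errors
(Theorem~\ref{th2}). Without the condition the formula can fail
(Proposition~\ref{pr2}).

3) Nonlinear feedback can outperform every linear controller, including dynamic
and time-varying ones. For $n\ge3$ states, the supremum of the ratio of the two
optimal levels lies between $2n-2$ and $\sqrt{4n^2+1}$ (Theorem~\ref{th3}).
Nonlinear controllers are known to help under nonclassical information patterns
\citep{W68} and under multiplicative observation noise \citep{DPRZ19}. Here there
is a single controller, and it observes the whole state without error.

Section 2 states the problem and introduces the two Riccati equations. Section 3
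treats the recovery of the disturbance. Sections 4 and 5 give the controller, its
performance and its robustness. Section 6 contains comparisons and examples, and
Section 7 concludes. Two longer proofs are in the appendices.

Notations: $|\cdot|$ is the Euclidean norm or the spectral norm. For a process
$y$, $\|y\|_T^2=\Ex\int_0^T|y|^2\dd t$, and $\|y\|$ is the same norm over
$[0,\infty)$. A bar on a process denotes its mean, $\bar y(t)=\Ex y(t)$.
$\mathcal L_2$ is the space of deterministic square integrable functions. For a
transfer matrix $G$, $G^\sim(s)=G(-s)^\top$ and $\|G\|_{L_\infty}$ is the supremum
of $|G|$ on the imaginary axis. The letter $c$ denotes positive constants that may
change from line to line, and a subscript records a dependence.

\section{Problem formulation and preliminaries}
\subsection{Problem formulation}
Consider the system
\begin{equation}\label{sys}
\dd x=(Ax+Bu+Ev)\,\dd t+\sum_{j=1}^rA_jx\,\dd W_j,\qquad
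z=\begin{bmatrix}Cx\\ Du\end{bmatrix},\qquad x(0)=x_0,
\end{equation}
with state $x\in\R^n$, control $u\in\R^m$, disturbance $v\in\R^p$ and a standard
$r$-dimensional Brownian motion $W$ for a filtration $\{\mathcal F_t\}$. The case
$r=1$ is the model of \citet{GJZ24}. The following is assumed throughout.

\begin{assumption}\label{as1}
$Q=C^\top C\succ0$, $R=D^\top D\succ0$, and some constant state feedback makes
\eqref{sys} with $v=0$ asymptotically mean square stable.
\end{assumption}

A \emph{controller} is a measurable rule that computes $u(t)$ from $t$, the path
$x|_{[0,t]}$ and possibly a private random process independent of $W$. For each
$x_0$ and $v\in\mathcal L_2$, the closed loop must have a strong solution, unique
up to every stopping time, with $\|u\|_T<\infty$ for finite $T$. Its \emph{gain}
is
\[
\sup\{\|z\|/\|v\|:\ v\in\mathcal L_2,\ v\ne0,\ x_0=0\}.
\]
By conditioning, a bound on this gain also covers random disturbances that are
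independent of $W$ and of the private randomness.

A controller is \emph{linear} if there is a deterministic, locally bounded Borel
kernel $\Psi$ such that, for $x_0=0$ and all $v$,
\begin{equation}\label{lin}
u(t)=\int_0^t\Psi(t,s)\,\dd\chi(s),\qquad
\chi(t)=x(t)-\int_0^t(Ax+Bu)\,\dd s .
\end{equation}
By variation of constants, this class contains all constant gains and all linear
dynamic compensators with locally bounded time-varying coefficients that start
at rest.

\begin{problem}
Find the infimum $\gsf$ of the gain over all controllers, and mean square
stabilizing controllers that approach it. Compare $\gsf$ with the infimum $\glin$
over linear controllers.
\end{problem}

The usual problem allows all adapted disturbances and leads to the GARE
\begin{equation}\label{gare}
A^\top X+XA+\sum_jA_j^\top XA_j+Q-X(BR^{-1}B^\top-\gamma^{-2}EE^\top)X=0 .
\end{equation}
Write $\gad$ for its optimal level over constant gains. Clearly
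$\gsf\le\glin\le\gad$.

\subsection{Preliminaries on the mean system}
\begin{lemma}[\citealp{AZ00}]\label{le1}
The stochastic LQ equation
\begin{equation}\label{lq}
A^\top P+PA+\sum_jA_j^\top PA_j+Q-PBR^{-1}B^\top P=0
\end{equation}
has a unique solution $P\succ0$. For $v=0$ the minimum of $\|z\|^2$ is
$x_0^\top Px_0$. It is attained by the mean square stabilizing feedback $u=-Lx$,
where $L=R^{-1}B^\top P$.
\end{lemma}

Put $A_L=A-BL$, which is Hurwitz, and $\mu=u+Lx$. It\^o's formula gives
\begin{equation}\label{ito}
\frac{\dd}{\dd t}\Ex\,x^\top Px=\Ex\big[\mu^\top R\mu-|z|^2+2x^\top PEv\big].
\end{equation}
Since $|x|\le c|z|$, it follows that
\begin{equation}\label{iss}
\|z\|_T\le c\,(|x_0|+\|\mu\|_T+\|v\|_T)\qquad\text{for all }T.
\end{equation}
If $\|z\|$ and $\|v\|$ are finite, then $\Ex|x(t)|^2$ and its derivative are
integrable, so $\Ex|x(t)|^2\to0$.

Define the \emph{mean system} and its output $\zeta$ by
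\begin{equation}\label{mean}
\dot{\bar x}=A\bar x+B\bar u+Ev,\qquad
\zeta=\begin{bmatrix}\overline Q^{1/2}\bar x\\ R^{1/2}\bar u\end{bmatrix},\qquad
\overline Q=Q+\sum_jA_j^\top PA_j .
\end{equation}
Let $J(v)$ be the infimum of $\|\zeta\|^2$ over all $\bar u$, causal or not, when
$\bar x(0)=0$.

\begin{lemma}\label{le2}
$J$ is a quadratic form, and there is a bounded linear map $v\mapsto\mu_v$ between
$\mathcal L_2$ spaces such that the infimum is attained exactly when
$\bar u+L\bar x=\mu_v$. If $x_0=0$, $v\in\mathcal L_2$ and $\|z\|<\infty$, then
\begin{equation}\label{split}
\|z\|^2=\|\zeta\|^2+\|R^{1/2}(\mu-\bar\mu)\|^2=J(v)+\|R^{1/2}(\mu-\mu_v)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since $v$ is deterministic, \eqref{ito} gives
$\|z\|^2=\|R^{1/2}\mu\|^2+2\int_0^\infty\bar x^\top PEv\,\dd t$. Equation
\eqref{lq} is also the LQ equation of \eqref{mean}, so in the same way
\begin{equation}\label{det}
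\|\zeta\|^2=\|R^{1/2}\bar\mu\|^2+2\int_0^\infty\bar x^\top PEv\,\dd t .
\end{equation}
Subtraction gives the first equality in \eqref{split}. Because
$\dot{\bar x}=A_L\bar x+B\bar\mu+Ev$, the function $\bar x$ depends linearly and
boundedly on $(\bar\mu,v)$. Completing the square in $\bar\mu$ turns \eqref{det}
into $\|\zeta\|^2=J(v)+\|R^{1/2}(\bar\mu-\mu_v)\|^2$, which gives the rest.
\end{proof}

The $H_\infty$ equation of the mean system is
\begin{equation}\label{are}
A^\top\Pi+\Pi A+\overline Q-\Pi(BR^{-1}B^\top-\gamma^{-2}EE^\top)\Pi=0 .
\end{equation}
Define
\[
\gex=\inf\{\gamma>0:\ \text{\eqref{are} has a solution }\Pi\succeq0\}.
\]
The next lemma is classical \citep{BB95}. A proof is included because part (ii)
is needed for causal maps with no regularity.

\begin{lemma}\label{le3}
Let $\bar x(0)=0$.
\begin{itemize}
\item[(i)] If $\Pi\succeq0$ solves \eqref{are} and $K=R^{-1}B^\top\Pi$, then
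$A_K=A-BK$ is Hurwitz and $\bar u=-K\bar x$ gives $\|\zeta\|\le\gamma\|v\|$.
\item[(ii)] If a causal map $v\mapsto\bar u$ gives $\|\zeta\|\le\gamma_1\|v\|$ on
$\mathcal L_2$, then \eqref{are} has a solution $\Pi\succeq0$ for every
$\gamma>\gamma_1$.
\end{itemize}
In particular, such a solution exists for every $\gamma>\gex$.
\end{lemma}
\begin{proof}
(i) Equation \eqref{are} gives $A_K^\top\Pi+\Pi A_K\prec0$ and
$\frac{\dd}{\dd t}\bar x^\top\Pi\bar x\le\gamma^2|v|^2-|\zeta|^2$.

(ii) For an initial state $x_0$, add $-Le^{A_Lt}x_0$ to the control. Then
$\|\zeta\|\le c|x_0|+\gamma_1\|v\|$. For a fixed $\gamma_2\in(\gamma_1,\gamma)$
there is therefore a $c_0$ with $\|\zeta\|^2\le c_0|x_0|^2+\gamma_2^2\|v\|^2$.
Let $\Pi(0)=0$ and let $\dot\Pi$ equal the left side of \eqref{are}. Then
$\dot\Pi$ solves a homogeneous Lyapunov differential equation with initial value
$\overline Q$, so $\Pi$ increases. For $T$ in its interval of existence and
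$h>0$, set
\[
v(t)=\gamma^{-2}E^\top\Pi(T-t)\,\bar x((t-h)^+)\quad(t\le T),\qquad v(t)=0\quad(t>T).
\]
By causality, this defines $v$ in steps of length $h$. Completion of squares for
$\bar x(t)^\top\Pi(T-t)\bar x(t)$ yields
\begin{align*}
x_0^\top\Pi(T)x_0&\le\|\zeta\|^2-\gamma^2\|v\|^2+c_Th^2\|\dot{\bar x}\|_T^2\\
&\le c_0|x_0|^2-(\gamma^2-\gamma_2^2)\|v\|^2+c_Th^2(|x_0|^2+\|v\|^2).
\end{align*}
Letting $h\to0$ gives $\Pi(T)\preceq c_0I$. Hence $\Pi(T)$ exists for all $T$ and
increases to a solution of \eqref{are}.
\end{proof}

\section{Recovery of the disturbance from the state}
In this section we show that one path determines $Ev$, and then obtain an
estimator whose error is uniform in $v$.

\subsection{Exact recovery}
The idea is simplest for $r=1$. The noise acts along $A_1x$, so the path reveals
the exterior product $Ev\wedge A_1x$. This quantity fluctuates with $x$. Since $v$
does not respond to the noise, its covariation with $x$ reveals $Ev\wedge A_1^2x$.
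The two products determine $Ev$ whenever $A_1x$ and $A_1^2x$ are independent.

In general, put $\Sigma(x)=[A_1x,\dots,A_rx]$. For a row vector $\omega(x)$ of
polynomials, let $\mathcal D_j\omega(x)$ be its derivative at $x$ in the direction
$A_jx$. Let $\mathcal O$ be the smallest vector space that contains all such
$\omega$ with $\omega(x)\Sigma(x)\equiv0$ and is invariant under
$\mathcal D_1,\dots,\mathcal D_r$. The \emph{hidden subspace} at $x$ is
\[
\mathcal H(x)=\{w\in\ran E\cap\ran\Sigma(x):\ \omega(x)w=0\text{ for all }\omega\in\mathcal O\}.
\]
Call \eqref{sys} \emph{reachable} if no proper subspace containing $\ran B$ is
invariant under all of $A,A_1,\dots,A_r$. Controllability of $(A,B)$ is sufficient.

\begin{assumption}\label{as2}
One of the following holds:
(a) $\mathcal H(x)=\{0\}$ for every $x$;
(b) $\mathcal H(x)=\{0\}$ for almost every $x$, and \eqref{sys} is reachable.
\end{assumption}

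\begin{proposition}\label{pr1}
\begin{itemize}
\item[(i)] If $r=1$ and no real eigenvector of $A_1$ lies in
$\ran E\cap\ran A_1$, then (a) holds.
\item[(ii)] If $r=1$ and \eqref{sys} is reachable, then (b) holds unless
$A_1^2\in\R A_1$ and $\ran A_1\subset\ran E$.
\item[(iii)] If $r<n$, then for almost every $(A,B,A_1,\dots,A_r)$, (b) holds for
every $E$.
\end{itemize}
\end{proposition}
\begin{proof}
For $r=1$, the entries of $w\mapsto w\wedge A_1x$ belong to $\mathcal O$, and so do
their derivatives, the entries of $w\mapsto w\wedge A_1^2x$. Thus
$\mathcal H(x)\ne\{0\}$ only if $A_1x$ is an eigenvector of $A_1$ in $\ran E$. This
proves (i). Such $x$ lie in finitely many subspaces
$\{x:A_1x\in\ker(A_1-\lambda I)\cap\ran E\}$. These are proper outside the stated
exception, which proves (ii).

For (iii), define the matrix $\Omega(x)$ by
$\Omega(x)w=w\wedge A_1x\wedge\dots\wedge A_rx$. Differentiating
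$\Omega(x)A_ix=0$ gives $\mathcal D_j\Omega(x)A_ix=-\Omega(x)A_iA_jx$. With the unit
vectors $e_i$, take $A_i=e_ie_n^\top+e_ne_i^\top$ and $x=e_n$. Then
$\ker\Omega(x)$ is spanned by the vectors $A_ix=e_i$, and $A_iA_jx=\delta_{ij}e_n$.
So the matrix obtained by stacking $\Omega,\mathcal D_1\Omega,\dots,\mathcal D_r\Omega$
has rank $n$ at this point. Its minors are polynomials in $(A_1,\dots,A_r,x)$, so
it has rank $n$ almost everywhere. Almost every pair $(A,B)$ is controllable.
\end{proof}

\begin{lemma}\label{le4}
Consider \eqref{sys} on $[0,\delta]$. Let $x_0$ and the whole path of $v$ be
$\mathcal F_0$-measurable, let $u$ be adapted, and let $u,v$ have square integrable
paths. Suppose that almost surely $\mathcal H(x(t))=\{0\}$ for almost every $t$.
Then $w=Ev$ is almost surely a measurable function of the paths of $x$ and $u$.
\end{lemma}
\begin{proof}
Call a process \emph{known} if, up to null sets of times and outcomes, it is a
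measurable function of the paths of $x$ and $u$. Let $\mathsf P(x)$ be the
orthogonal projection onto $(\ran\Sigma(x))^\perp$. Then
\[
\int_0^t\mathsf P(x)\big(\dd x-(Ax+Bu)\,\dd s\big)=\int_0^t\mathsf P(x)w\,\dd s .
\]
Hence $\mathsf P(x)w$ is known, and so is $\omega(x)w$ whenever $\omega\Sigma\equiv0$.

We claim that if $y=\omega(x)w$ is known for a polynomial $\omega$, then each
$\mathcal D_j\omega(x)w$ is known. Write $\Delta_hy(s)=y(s+h)-y(s)$. For $t<\delta$
and small $h$, consider the regularized covariation of \citet{RV95},
\begin{equation}\label{cov}
\frac1h\int_0^t\Delta_hy\,\Delta_hx\,\dd s
=\frac1h\int_0^ta_h\,\Delta_hx\,\dd s
+\frac1h\int_0^t\big(\Delta_h[\omega(x)](s)\,w(s+h)\big)\Delta_hx\,\dd s ,
\end{equation}
where $a_h(s)=\omega(x(s))\Delta_hw(s)$.

The process $a_h$ is adapted, because $w$ is $\mathcal F_0$-measurable. By the
stochastic Fubini theorem, the first term on the right is the It\^o integral
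\[
\int_0^{t+h}\Big(\frac1h\int_{(\tau-h)^+}^{\min(\tau,t)}a_h(s)\,\dd s\Big)\dd x(\tau).
\]
The $L^2(\dd\tau)$ norm of its integrand is at most the $L^2(0,t)$ norm of $a_h$.
This tends to zero almost surely by continuity of translations. So the first term
tends to zero in probability.

For the second term, let $X,Y$ be entries of $\omega(x)$ and $x$. They are It\^o
processes with square integrable drifts and continuous diffusion coefficients.
Thus $h^{-1/2}\Delta_hX$ and $h^{-1/2}\Delta_hY$ are bounded in probability in
$L^4(0,t)$: use the Cauchy--Schwarz inequality for the drifts and, after stopping,
the Burkholder--Davis--Gundy inequality for the martingale parts. Consequently
$h^{-1}\Delta_hX\Delta_hY$ is bounded in probability in $L^2(0,t)$. Its integral
over any interval converges in probability to the increment of the covariation
$[X,Y]$, as for all continuous semimartingales \citep{RV95}. Approximating $w$ in
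$L^2$ by step functions, we find that \eqref{cov} converges in probability to
\[
\int_0^t\sum_j\big(\mathcal D_j\omega(x)w\big)A_jx\,\dd s
=\int_0^t\Sigma(x)\Sigma(x)^\top\nabla_x(\omega(x)w)\,\dd s .
\]
The integrand is therefore known. Multiplying it by the pseudoinverse of
$\Sigma(x)$ gives $\Sigma(x)^\top\nabla_x(\omega(x)w)$, whose entries are
$\mathcal D_j\omega(x)w$. This proves the claim.

By induction, $\omega(x)w$ is known for all $\omega$ in a countable basis of
$\mathcal O$. Together with $\mathsf P(x)w$ and $w\in\ran E$, these values form a
measurable system of linear equations for $w(t)$. Its solution is unique when
$\mathcal H(x(t))=\{0\}$.
\end{proof}

\begin{remark}
The lemma is false for adapted disturbances. If $E=I$, the disturbance $v=A_1x$
only adds a drift to $W_1$, so on a finite interval it cannot be distinguished with
certainty from $v=0$.
\end{remark}

\subsection{Uniform estimation}
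Fix $K\in\R^{m\times n}$ and $0<\delta\le1$. Put $\beta=0$ in case (a) of
Assumption~\ref{as2}. Otherwise let $\beta$ be an $m$-dimensional Brownian motion
independent of $W$, used as exploration noise. For $a\in\R^n$, apply
\begin{equation}\label{blk}
u(t)=-Lx(t)+(L-K)a+\beta(t),\qquad0\le t\le\delta .
\end{equation}
If $\Phi$ is the fundamental matrix of $\dd x=A_Lx\,\dd t+\sum_jA_jx\,\dd W_j$, then
\begin{equation}\label{voc}
x(t)=\Phi(t)\Big[x_0+\int_0^t\Phi(s)^{-1}\big(B(L-K)a+B\beta(s)+Ev(s)\big)\dd s\Big].
\end{equation}

\begin{lemma}\label{le5}
Let Assumption~\ref{as2} hold and let $(x_0,a,v)$ be independent of $(W,\beta)$.
Then almost surely $\mathcal H(x(t))=\{0\}$ for almost every $t\in[0,\delta]$.
\end{lemma}
\begin{proof}
Only case (b) needs proof, and it suffices to show that $x(t)$ has a density for
$t>0$. Given $(x_0,a,v,W)$, the vector \eqref{voc} is Gaussian. If its covariance
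is singular, then $\ell^\top\Phi^{-1}B=0$ on $[0,t]$ for some $\ell\ne0$. We exclude
this by the argument familiar from H\"ormander's theorem \citep{B81}. We have
\[
\dd\Phi^{-1}=-\Phi^{-1}\Big(A_L-\sum_jA_j^2\Big)\dd t-\sum_j\Phi^{-1}A_j\,\dd W_j .
\]
Along a suitable sequence of partitions, the covariations $[\Phi^{-1},W_j]$ and the
It\^o integrals here are almost surely uniform limits of their Riemann sums. Fix an
outcome for which this holds, and let
$\mathcal V=\{b:\ell^\top\Phi^{-1}b=0\text{ on }[0,t]\}$. For $b\in\mathcal V$, the
covariations give $A_jb\in\mathcal V$. The It\^o integrals in $\ell^\top\Phi^{-1}b$
then vanish, so $(A_L-\sum_jA_j^2)b\in\mathcal V$. Since $\mathcal V$ contains
$\ran B$, it is invariant under $A$ and all $A_j$. Hence $\mathcal V=\R^n$, and
$\ell=0$.
\end{proof}

The convergence in \eqref{cov} depends on the regularity of $v$, whereas a bound on
the gain must hold for all $v$ at once. The next lemma closes this gap by the
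duality between minimax and Bayes risk \citep{LC86}.

\begin{lemma}\label{le6}
Under Assumption~\ref{as2}, there is a bounded Lipschitz function $F(a,x,\beta)$,
depending on $a$ and on finitely many samples of $x$ and $\beta$, such that
\[
\hat V=x(\delta)-x_0-\int_0^\delta(Ax+Bu)\,\dd t-F(a,x,\beta)
\]
satisfies, for the control \eqref{blk}, all $|x_0|^2+|a|^2=1$ and all
$v\in\mathcal L_2$,
\begin{equation}\label{est}
\Ex\Big|\hat V-\int_0^\delta Ev\,\dd t\Big|^2\le\delta^3+c\,\delta^2\|v\|_\delta^2 .
\end{equation}
The constant $c$ does not depend on $\delta$.
\end{lemma}
\begin{proof}
The error equals $\Xi-F$, where $\Xi=\sum_j\int_0^\delta A_jx\,\dd W_j$. Write
$\Xi=\Xi^0+\Xi^1$, where $\Xi^0$ is the value for $v=0$. Standard moment bounds
give $\Ex|\Xi^0|^4\le c$ and $\Ex|\Xi^1|^2\le c\delta^2\|v\|_\delta^2$. Choose $M$
such that $\Ex[((|\Xi^0|-M)^+)^2]\le\delta^3/6$ for all unit $(x_0,a)$. Let
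$[\Xi]_M$ be the projection of $\Xi$ onto the ball of radius $M$. Then
\begin{equation}\label{three}
|\Xi-F|\le(|\Xi^0|-M)^++|\Xi^1|+|[\Xi]_M-F| .
\end{equation}
Let $\mathcal A$ be the convex set of functions $F$ of the stated form with
$|F|\le M$. For $\theta=(x_0,a,v)$, put $\varrho_F(\theta)=\Ex|[\Xi]_M-F|^2$. If
$\|v\|_\delta\ge2M/\delta$, then $\varrho_F\le4M^2\le\delta^2\|v\|_\delta^2$. By
\eqref{three}, it remains to find $F\in\mathcal A$ with $\varrho_F<\delta^3/6$ on
\[
\Theta=\{(x_0,a,v):\ |x_0|^2+|a|^2=1,\ \|v\|_\delta\le2M/\delta\}.
\]

With the weak topology for $v\in L^2(0,\delta)$, the set $\Theta$ is compact and
metrizable. By \eqref{voc}, the map $\theta\mapsto x\in C[0,\delta]$ is continuous
for almost every outcome. So is
$\Xi=x(\delta)-x_0-\int_0^\delta(Ax+Bu+Ev)\,\dd t$. Hence $\varrho_F\in C(\Theta)$.
Since $\varrho_F$ is convex in $F$, the continuous functions that dominate some
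$\varrho_F$ form a convex set. Suppose that it misses the open convex set
$\{\phi\in C(\Theta):\max\phi<\delta^3/6\}$. The Hahn--Banach and Riesz theorems
then give a probability measure $\pi$ on $\Theta$ with
\begin{equation}\label{bayes}
\int\varrho_F\,\dd\pi\ge\delta^3/6\qquad\text{for all }F\in\mathcal A .
\end{equation}
Draw $\theta$ from $\pi$ at time zero, independently of $(W,\beta)$. By
Lemmas~\ref{le4} and~\ref{le5}, $[\Xi]_M$ is almost surely a measurable function of
$(a,x,\beta)$. Bounded Lipschitz functions of $a$ and finitely many samples are
dense in $L^2$ of the law of $(a,x,\beta)$. Projecting them onto the ball of radius
$M$ shows that $\inf_{F\in\mathcal A}\int\varrho_F\,\dd\pi=0$. This contradicts
\eqref{bayes}.
\end{proof}

\section{Nonlinear state feedback algorithm}
\subsection{The controller}
The controller keeps an estimate $\hat x$ of the mean state. It applies the
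$H_\infty$ gain $K$ to $\hat x$ and the LQ gain $L$ to $x-\hat x$.

\begin{algorithm}[Nonlinear state feedback]\label{al1}\
\begin{enumerate}
\item Solve \eqref{lq} for $L$. Choose $\gamma_1>\gex$ and solve \eqref{are} at level
$\gamma_1$ for $K$. Choose $\delta\in(0,1]$ and take $F$ from Lemma~\ref{le6}. Set
$t_i=i\delta$, $\hat x_0=0$ and $i=0$.
\item (Control) Put $s_i=(|x(t_i)|^2+|\hat x_i|^2)^{1/2}$ and
$\beta_i=\beta(t_i+\cdot)-\beta(t_i)$. On $[t_i,t_{i+1})$ apply
\[
u(t)=-L\big(x(t)-\hat x_i\big)-K\hat x_i+s_i\beta_i(t-t_i).
\]
\item (Estimation) Compute
\[
\hat V_i=x(t_{i+1})-x(t_i)-\int_{t_i}^{t_{i+1}}(Ax+Bu)\,\dd t
-s_iF\Big(\frac{\hat x_i}{s_i},\frac{x(t_i+\cdot)}{s_i},\beta_i\Big),
\]
omitting the last term if $s_i=0$. Set $\hat x_{i+1}=e^{A_K\delta}\hat x_i+\hat V_i$.
\item Increase $i$ by one and return to Step 2.
\end{enumerate}
\end{algorithm}

On each interval the closed loop is a linear equation, and $F$ is bounded. So the
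closed loop is well posed and has finite second moments on finite horizons.

\subsection{Performance analysis}
\begin{theorem}\label{th1}
Let Assumption~\ref{as1} hold.
\begin{itemize}
\item[(i)] Every controller has gain at least $\gex$, even if $u(t)$ may also
depend on $v|_{[0,t]}$.
\item[(ii)] Let Assumption~\ref{as2} hold and let $\gamma>\gamma_1>\gex$. For small
enough $\delta$, Algorithm~\ref{al1} gives
\[
\|z\|\le\gamma\|v\|+c|x_0|,\qquad\lim_{t\to\infty}\Ex|x(t)|^2=0
\]
for all $x_0$ and $v\in\mathcal L_2$. Hence $\gsf=\gex$. In case (a), the
controller is not randomized.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The map $v\mapsto\bar u$ is causal, and $\|\zeta\|\le\|z\|$ by Lemma~\ref{le2}.
Apply Lemma~\ref{le3}(ii).

(ii) Let $T$ be a multiple of $\delta$. The constants below do not depend on $T$ or
$\delta$. Let $\dot x^\circ=A_Kx^\circ+Ev$ with $x^\circ(0)=0$, and put
$\mu^\circ=(L-K)x^\circ$. If $x_0=0$ and $u=-Lx+\mu^\circ$, then $\bar x=x^\circ$,
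$\bar u=-K\bar x$ and $\mu=\bar\mu$. Lemmas~\ref{le2} and~\ref{le3}(i) bound the
norm of this ideal output by $\gamma_1\|v\|$. By linearity and \eqref{iss}, the
actual output satisfies
\begin{equation}\label{p1}
\|z\|_T\le\gamma_1\|v\|+c\,(|x_0|+\|\mu-\mu^\circ\|_T).
\end{equation}

Put $V_i=\int_{t_i}^{t_{i+1}}Ev\,\dd t$ and
$\varepsilon_i=\int_{t_i}^{t_{i+1}}|v|^2\dd t$. Apply Lemma~\ref{le6} conditionally
on the past at time $t_i$, with the state and the disturbance divided by $s_i$.
This gives
\begin{equation}\label{p2}
\Ex|\hat V_i-V_i|^2\le\delta^3\,\Ex s_i^2+c\,\delta^2\varepsilon_i .
\end{equation}
On $\{s_i=0\}$ the error is just the term $\Xi^1$, which obeys the same bound. Also
\[
|x^\circ(t_{i+1})-e^{A_K\delta}x^\circ(t_i)-V_i|^2\le c\,\delta^3\varepsilon_i,\qquad
\sum_{i\ge0}|e^{A_Ki\delta}|\le c/\delta .
\]
Regard $\hat x$ and $s$ as step functions of time. Young's convolution inequality
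gives
\[
\delta\sum_{t_i<T}\Ex|\hat x_i-x^\circ(t_i)|^2
\le\frac c\delta\sum_{t_i<T}\big(\delta^3\Ex s_i^2+\delta^2\varepsilon_i\big)
\le c\,\delta\,(\|s\|_T^2+\|v\|^2).
\]
The step function with values $x^\circ(t_i)$ differs from $x^\circ$ by at most
$\delta\|\dot x^\circ\|\le c\delta\|v\|$ in norm. The exploration term has norm at
most $c\sqrt\delta\|s\|_T$. Hence
\begin{equation}\label{p3}
\|\hat x-x^\circ\|_T+\|\mu-\mu^\circ\|_T\le c\sqrt\delta\,(\|s\|_T+\|v\|).
\end{equation}

For $t\in[t_i,t_{i+1}]$, equation \eqref{sys} gives
$\Ex|x(t_{i+1})|^2\le c\,\Ex|x(t)|^2+c\,\Ex\int_{t_i}^{t_{i+1}}(|z|^2+|v|^2)\,\dd\tau$.
Integrate over $t$, sum over $i$ and use $\|x^\circ\|\le c\|v\|$ to obtain
\begin{equation}\label{p4}
\|s\|_T\le c\,(|x_0|+\|z\|_T+\|v\|+\|\hat x-x^\circ\|_T).
\end{equation}
Substituting \eqref{p1} and \eqref{p3} into \eqref{p4} gives
$\|s\|_T\le c(|x_0|+\|v\|)+c\sqrt\delta\|s\|_T$. Since $\|s\|_T$ is finite, the last
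term can be absorbed for small $\delta$. Then \eqref{p1} and \eqref{p3} give
$\|z\|_T\le(\gamma_1+c\sqrt\delta)\|v\|+c|x_0|$. Take
$c\sqrt\delta\le\gamma-\gamma_1$ and let $T\to\infty$. Mean square convergence
follows from $\|z\|<\infty$.
\end{proof}

\begin{remark}
The GARE \eqref{gare} has both a noise term and an indefinite quadratic term, and
the iteration of \citet{GJZ24} is proved to converge only near its solution. For
exogenous disturbances these two features occur in different equations. Equation
\eqref{lq} is an ordinary stochastic LQ equation that does not involve $\gamma$.
Equation \eqref{are} has no noise term and can be solved through its Hamiltonian
matrix \citep{DGKF89}.
\end{remark}

\begin{remark}
The level $\gex$ and the gains $L,K$ are explicit, but $F$ is obtained by an
existence argument. No bound is claimed on its Lipschitz constant or on the number
of samples that it uses.
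\end{remark}

\section{Robustness analysis}
Lemma~\ref{le4} uses the exact model and the exact independence of the disturbance.
This section shows that the controller tolerates small violations of both. Add to
the right side of \eqref{sys} a perturbation
\begin{equation}\label{pert}
f\,\dd t+\sum_{j=1}^{r'}f_j\,\dd W_j,\qquad r'\ge r .
\end{equation}
Here $f$ and the $f_j$ are adapted to a filtration in which $W_1,\dots,W_{r'}$ and
the exploration noise, if used, are independent Brownian motions. Put
$d_T=\|f\|_T+\sum_j\|f_j\|_T$ and assume that it is finite for finite $T$.

\begin{theorem}\label{th2}
Under the conditions of Theorem~\ref{th1}(ii), for small enough $\delta$,
Algorithm~\ref{al1} gives
\begin{equation}\label{rob}
\|z\|_T\le\gamma\|v\|+c|x_0|+c_\delta d_T,\qquad T=\delta,2\delta,\dots
\end{equation}
Consequently, for each $\gamma'>\gamma$, the same controller is mean square
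stabilizing and has gain below $\gamma'$ for every system whose matrices
$(A,B,E,A_1,\dots,A_{r'})$ are close enough to the nominal ones. The nominal $A_j$
is zero for $j>r$.
\end{theorem}
\begin{proof}
On $[t_i,t_{i+1}]$, compare $x$ with the solution $x'$ that has the same
$x(t_i),\hat x_i,v,W,\beta$ and no perturbation. Gronwall's inequality gives
\[
\Ex\sup_{[t_i,t_{i+1}]}|x-x'|^2\le c\,\Ex\int_{t_i}^{t_{i+1}}\Big(|f|^2+\sum_j|f_j|^2\Big)\dd t .
\]
The estimate $\hat V_i$ is a Lipschitz function of the path in the supremum norm,
with a constant independent of $s_i$. So \eqref{p2} holds with its right side
doubled and with $c_\delta$ times the last expectation added. By It\^o's formula,
\eqref{iss} holds with an extra term $c\,d_T$. Thus each of \eqref{p1}, \eqref{p3}
and \eqref{p4} acquires a term of at most $c_\delta d_T$, while its other constants
remain independent of $\delta$. The same absorption proves \eqref{rob}.

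Model errors of size $\epsilon$ have the form \eqref{pert} with
$d_T\le c\,\epsilon\,(\|z\|_T+\|v\|)<\infty$. For small $\epsilon$, absorb the term in
$\|z\|_T$ and let $T\to\infty$.
\end{proof}

In particular, the controller has a finite gain against all adapted disturbances,
which can be placed in $f$.

\section{Comparisons and examples}
We first compare $\gex$ with the level of the GARE. For $0<\kappa<2$, take
\[
\dd x=(-x+v)\,\dd t+\sqrt{2-\kappa}\,x\,\dd W,\qquad B=0,\quad Q=R=1 .
\]
The GARE is $\gamma^{-2}X^2-\kappa X+1=0$, so $\gad=2/\kappa$. On the other hand,
$P=1/\kappa$, $\overline Q=2/\kappa$ and $\gex=\sqrt{2/\kappa}$, which $u=0$ attains.
Thus $\gad/\gsf$ is unbounded already for $n=1$.

The loss caused by linearity is bounded in each dimension, but it grows with the
dimension.

\begin{theorem}\label{th3}
\begin{itemize}
\item[(i)] Under Assumption~\ref{as1}, the LQ feedback $u=-Lx$ has gain at most
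$\sqrt{4n^2+1}\,\gex$. Hence $\gex\le\gsf\le\glin\le\sqrt{4n^2+1}\,\gex$.
\item[(ii)] For every $n\ge3$ and $\epsilon>0$, there is a system with $n$ states
and $m=p=r=1$ that satisfies Assumptions~\ref{as1} and~\ref{as2}(a) and has
$\glin>(2n-2-\epsilon)\,\gsf$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (ii) is proved in Appendix~\ref{apA}. For (i), write
$\zeta=T_0v+UR^{1/2}\bar\mu$ with stable transfer matrices $T_0$ and $U$. By
Lemma~\ref{le2}, the gain of $u=-Lx$ is $\|T_0\|_{L_\infty}$. Comparing terms in
\eqref{det} gives
\[
U^\sim U=I,\qquad T_0^\sim U=S,\qquad S(s)=E^\top P(sI-A_L)^{-1}BR^{-1/2}.
\]
Let $\gamma>\gex$. The feedback of Lemma~\ref{le3}(i) has a transfer matrix
$T_1=T_0+UY$, with $Y$ stable and $\|T_1\|_{L_\infty}\le\gamma$. Since
$T_1^\sim U=S+Y^\sim$ and $Y^\sim$ is antistable, the Hankel norm of $S$ is at most
$\gamma$. The $L_\infty$ norm of a stable, strictly proper rational matrix is at most
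twice the sum of its Hankel singular values \citep{G84}. Hence
$\|S\|_{L_\infty}\le2n\gamma$. On the imaginary axis, the two terms of
\[
T_0=US^\sim+(I-UU^\sim)T_1
\]
have orthogonal ranges. So $\|T_0\|_{L_\infty}^2\le(4n^2+1)\gamma^2$.
\end{proof}

Finally, Assumption~\ref{as2} cannot be removed from Theorem~\ref{th1}(ii). The
proof of the following statement is in Appendix~\ref{apB}.

\begin{proposition}\label{pr2}
There is a controllable system with $n=2$ and $m=p=r=1$ that satisfies
Assumption~\ref{as1} and has $\gsf>\gex$.
\end{proposition}

\section{Conclusions}
For It\^o systems satisfying Assumptions~\ref{as1} and~\ref{as2}, the optimal
attenuation of exogenous disturbances by state feedback has been determined by a
stochastic LQ equation followed by a deterministic $H_\infty$ equation. It is
approached by a nonlinear controller that separates the disturbance from the noise
along one path. Linear controllers lose a factor $2n+O(1)$ in the worst case. It
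remains open to find the exact level when Assumption~\ref{as2} fails, to bound the
sampling rate of the estimator, and to learn the controller without a model.

\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{th3}(ii)}\label{apA}
We start from a deterministic system whose minimum energy feedback attenuates
poorly, and add noise that makes it barely stabilizable. A stabilizing controller
must then respond to the noise almost as the minimum energy feedback does. A linear
controller is forced to respond to the disturbance in the same way.

\emph{Step 1: the deterministic system.}
We use widely separated poles, as in the examples showing that the bound of
\citet{G84} is tight. Let $N=n-1$ and $\rho>1$, and put
\[
\lambda_i=\rho^i,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad
b_i=\sqrt{2\lambda_i},\qquad g_i=-(-1)^{N-i}b_i .
\]
Consider $\dot y=\Lambda y+bq+gv$ with scalar input $q$. Define $G_b,G_g$ by
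$\Lambda G_b+G_b\Lambda=bb^\top$ and $\Lambda G_g+G_g\Lambda=gg^\top$. Both tend to $I$
as $\rho\to\infty$. Put $X=G_b^{-1}$ and $k=Xb$. Then
\[
\Lambda X+X\Lambda=kk^\top,\qquad\Lambda_c:=\Lambda-bk^\top=-X^{-1}\Lambda X .
\]
Under $q=-k^\top y$, the transfer function from $v$ to $q$ has the form
\[
H(s)=-k^\top(sI-\Lambda_c)^{-1}g=\sum_{j=1}^N\frac{2\lambda_j\alpha_j}{s+\lambda_j}.
\]
The $i$th row of $\lambda_iI-\Lambda_c$ is $b_ik^\top$, so
$H(\lambda_i)=-g_i/b_i=(-1)^{N-i}$. As $\rho\to\infty$, these equations tend to the
triangular system $\alpha_i+2\sum_{j>i}\alpha_j=(-1)^{N-i}$. Hence
$\alpha_j\to(-1)^{N-j}(2(N-j)+1)$ and $|H(0)|\to2N$.

Fix $\epsilon_0>0$ and $\gamma_0=1+\epsilon_0$. Fix $\rho$ so large that
$|H(0)|>2N-\epsilon_0$, all $\alpha_j$ are nonzero, and
$Z=(G_b-\gamma_0^{-2}G_g)^{-1}\succ0$. The realization $(\Lambda_c,g,k^\top)$ is then
minimal. Moreover, $\Lambda_Z=\Lambda-bb^\top Z$ satisfies
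\[
\Lambda_Z^\top Z+Z\Lambda_Z=-Zbb^\top Z-\gamma_0^{-2}Zgg^\top Z .
\]
An eigenvalue of $\Lambda_Z$ with nonnegative real part would thus be an imaginary
eigenvalue of $\Lambda$, so $\Lambda_Z$ is Hurwitz. Completing the square shows that
\begin{equation}\label{a1}
q=-b^\top Zy,\quad y(0)=0\qquad\text{give}\qquad
\|q\|\le\gamma_0\|v\|,\quad\|y\|+\|\dot q\|\le c\|v\| .
\end{equation}

\emph{Step 2: the stochastic system and its level $\gex$.}
Since $N\ge2$, we can choose $\ell\in\R^N$ not parallel to $k$ with
$\ell^\top g\ne0$. For $0<\kappa\le1/4$ and $\eta>0$, let $x=(y,q)$,
$\sigma^2=(1-\kappa)/(g^\top Xg)$ and
\begin{gather*}
\dd y=(\Lambda y+bq)\,\dd t+g\,(v\,\dd t+\sigma q\,\dd W),\qquad
\dd q=u\,\dd t+\ell^\top y\,\dd W,\\
|z|^2=\kappa q^2+\eta(|y|^2+u^2).
\end{gather*}
Here $E=(g,0)$ and $A_1E=(0,\ell^\top g)$. By Proposition~\ref{pr1}(i),
Assumption~\ref{as2}(a) holds. Put $\nu=q+k^\top y$, and let $\mathcal L$ denote the
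drift in It\^o's formula when $v=0$. For every control,
\begin{equation}\label{a2}
\mathcal L(y^\top Xy)=\nu^2-\kappa q^2 .
\end{equation}
Let $\Lambda_c^\top Y+Y\Lambda_c=-2I$ and use
$u=-\vartheta\nu-k^\top(\Lambda y+bq)$. Then
\[
\mathcal L(y^\top Yy)\le-|y|^2+c(\nu^2+q^2),\qquad
\mathcal L(\nu^2)\le-2\vartheta\nu^2+c|x|^2 .
\]
Put $V(x)=(1+\iota)y^\top Xy+\iota^2y^\top Yy+\iota^3\nu^2$. For $\iota$ small relative
to $\kappa$ and then $\vartheta$ large,
$\mathcal LV\le-\kappa q^2-\frac12\iota^2|x|^2$. So Assumption~\ref{as1} holds. For
small enough $\eta\le\iota$ we get $\mathcal LV+|z|^2\le0$, and Lemma~\ref{le1} gives
$x^\top Px\le V(x)$. Therefore
\[
x^\top\overline Qx\le\kappa q^2+\eta|y|^2+V(A_1x)\le q^2+c\,\iota|x|^2 .
\]
In the mean system, $\bar u=\frac{\dd}{\dd t}(-b^\top Z\bar y)$ is a causal function of
$v$. By \eqref{a1} and Lemma~\ref{le3}(ii), $\gex^2\le\gamma_0^2+c\,\iota$. With
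Theorem~\ref{th1}, this shows that for each $\kappa$,
\begin{equation}\label{a3}
\gsf=\gex\le1+2\epsilon_0\qquad\text{when $\eta$ is small enough.}
\end{equation}

\emph{Step 3: a constraint on linear controllers.}
Take a linear controller with finite gain. From here on, constants do not depend on
the controller, $\kappa$ or $\eta$. By \eqref{lin} and the stochastic Fubini theorem,
there are deterministic, locally bounded kernels with
\begin{equation}\label{a4}
\nu(t)=\int_0^t\psi_1(t,s)\,(v\,\dd s+\sigma q\,\dd W)+\int_0^t\psi_2(t,s)\,\ell^\top y\,\dd W .
\end{equation}
Put $\Gamma(s)=\int_s^\infty\psi_1(t,s)^2\dd t$. Apply $v=\mathbf 1_{[0,t_0]}$, with
$t_0$ so small that $\bar y(t_0)\ne0$. For this experiment define
\[
\varphi(t)=\Ex|y(t)|^2,\qquad
\varsigma(t)=\min_{\alpha\in\R}\Ex\big(q(t)-\alpha\ell^\top y(t)\big)^2 .
\]
The function $\varphi$ is integrable and tends to zero. Integrating \eqref{a2} and
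using $q^2\le2\nu^2+2(k^\top y)^2$ gives
$\int_{t_0}^\infty\Ex\nu^2\dd t\le c\kappa\int_{t_0}^\infty\varphi\,\dd t$. It\^o's
isometry in \eqref{a4} gives
$\Ex\nu(t)^2\ge\sigma^2\int_{t_0}^t\psi_1(t,s)^2\varsigma(s)\,\dd s$. Hence
\[
\int_{t_0}^\infty(\Ex\nu^2+\Gamma\varsigma)\,\dd t\le c\kappa\int_{t_0}^\infty\varphi\,\dd t .
\]
Fix $T>0$. By Fubini's theorem, there is a $\tau\ge t_0$ with $\varphi(\tau)>0$ and
\begin{equation}\label{a5}
\int_\tau^{\tau+T+1}(\Ex\nu^2+\Gamma\varsigma)\,\dd t\le c_T\,\kappa\,\varphi(\tau).
\end{equation}

Let $\dd y'=\Lambda_cy'\dd t-\sigma gk^\top y'\dd W$ with $y'(\tau)=y(\tau)$. By
\eqref{a5} and Gronwall's inequality, $\Ex|y-y'|^2\le c_T\kappa\varphi(\tau)$ on
$[\tau,\tau+T+1]$. For a unit vector $a$ and $1\le t\le T+1$, variation of constants
gives
\[
\Ex\big(a^\top y'(\tau+t)\big)^2\ge\sigma^2\,\Ex\int_0^t
\big(a^\top e^{\Lambda_c(t-s)}g\big)^2\big(k^\top e^{\Lambda_cs}y(\tau)\big)^2\dd s
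\ge\varphi(\tau)/c_T .
\]
The last step uses compactness and the fact that, by minimality, both factors are
nonzero analytic functions of $s$ when $y(\tau)\ne0$. For $\kappa$ small in terms of
$T$, it follows that $\Ex yy^\top\succeq c_T^{-1}\varphi(\tau)I$ on
$\mathcal I=[\tau+1,\tau+T+1]$.

Now $q-\alpha\ell^\top y=\nu-(k+\alpha\ell)^\top y$, and $|k+\alpha\ell|$ is bounded
away from zero. So $\varsigma\ge\varphi(\tau)/c_T-\Ex\nu^2$ on $\mathcal I$. By
\eqref{a5} and Markov's inequality, $\varsigma\ge\varphi(\tau)/(2c_T)$ outside a
subset of $\mathcal I$ of measure at most a constant, depending on $T$, times
$\kappa$. Using \eqref{a5} once more, we obtain a deterministic set
$\mathcal S\subset\mathcal I$ with
\begin{equation}\label{a6}
\operatorname{meas}(\mathcal I\setminus\mathcal S)\le c_T\kappa,\qquad
\int_{\mathcal S}\Gamma\,\dd s\le c_T\kappa .
\end{equation}

\emph{Step 4: the gain of a linear controller.}
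Apply instead $v=\mathbf 1_{\mathcal S}$, again with $x_0=0$. By \eqref{a4},
Minkowski's inequality and \eqref{a6},
$\|\bar\nu\|\le\int_{\mathcal S}\sqrt\Gamma\,\dd s\le c_T\sqrt\kappa$. Since
$\dot{\bar y}=\Lambda_c\bar y+b\bar\nu+gv$ and $\bar q=\bar\nu-k^\top\bar y$,
\[
\|\bar q\|\ge\|H\mathbf 1_{[0,T]}\|-c_T\sqrt\kappa .
\]
It\^o's formula for the fluctuation $y-\bar y$ gives
\[
\frac{\dd}{\dd t}\Ex(y-\bar y)^\top X(y-\bar y)=\Ex(\nu-\bar\nu)^2+\bar q^2-\kappa\,\Ex q^2 .
\]
Integration over $[0,\infty)$ yields $\|z\|^2\ge\kappa\|q\|^2\ge\|\bar q\|^2$. As
$\|v\|\le\sqrt T$, we conclude that
\[
\glin\ge T^{-1/2}\|H\mathbf 1_{[0,T]}\|-c_T\sqrt\kappa .
\]
The first term tends to $|H(0)|$ as $T\to\infty$. Choose $T$ and then $\kappa$ so that
$\glin\ge2N-2\epsilon_0$ for all $\eta>0$. Choose $\eta$ as in \eqref{a3}. Taking
$\epsilon_0$ small completes the proof.\qed

\section{Proof of Proposition~\ref{pr2}}\label{apB}
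Take $R=1$ and
\[
A=\begin{bmatrix}-1&1\\-1&1\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
E=\begin{bmatrix}1\\1\end{bmatrix},\qquad
A_1=\sigma\begin{bmatrix}1&0\\1&0\end{bmatrix}.
\]
Let $P\succ0$ solve $A^\top P+PA+I-PBB^\top P=0$. Fix $\sigma>0$ so small that
$Q=I-A_1^\top PA_1\succ0$. Then $P$ solves \eqref{lq}, Assumption~\ref{as1} holds and
$\overline Q=I$. Disturbance and noise enter only through the sum
$v\,\dd t+\sigma x_1\dd W$.

In the mean system, $\bar u=\bar x_1-v$ keeps $\bar x_2=0$. It gives
$v=\bar x_1+\dot{\bar x}_1$ and $\bar u=-\dot{\bar x}_1$, so $\|\zeta\|=\|v\|$. Let
$\ddot\phi+\dot\phi+\phi=0$ with $\phi(0)=0$ and $\dot\phi(0)=1$, and put
$v^*=\phi+\dot\phi$. For $v=v^*$, this control produces $\bar x=(\phi,0)$ and
$\bar u=-\dot\phi$. It minimizes $\|\zeta\|$, because the decaying costate
$\lambda=(\phi,\dot\phi)$ satisfies $\dot\lambda=-A^\top\lambda-\bar x$ and
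$\bar u=-B^\top\lambda$. Thus $J(v^*)=\|v^*\|^2$, and $\gex=1$ by Lemma~\ref{le3}. The
function $\mu^*=\mu_{v^*}$ is continuous, with $\mu^*(0)=-1$. The quadratic form
$\mathcal E(v)=\|v\|^2-J(v)$ satisfies $0\le\mathcal E(v)\le\|v\|^2$ and
$\mathcal E(v^*)=0$.

Suppose that $\gsf=1$. By \eqref{split}, for each $\iota>0$ there is a controller with
\begin{equation}\label{b1}
\|\mu-\mu_v\|^2\le\mathcal E(v)+\iota\|v\|^2\qquad\text{for all }v\in\mathcal L_2 .
\end{equation}
Let $x^*$ solve \eqref{sys} with $x_0=0$, $v=v^*$ and $u=-Lx+\mu^*$. Variation of
constants gives $x^*(t)/t\to E-B=(1,0)$ almost surely as $t\downarrow0$. Fix $T>0$
such that $x_1^*(t)\ge2t/3$ on $[0,T]$ with probability at least $3/4$. For
$0<\epsilon<T$, put
\[
v'=v^*+\sqrt\epsilon\,v^*\mathbf 1_{(\epsilon,\infty)}
=(1+\sqrt\epsilon)v^*-\sqrt\epsilon\,v^*\mathbf 1_{[0,\epsilon]} .
\]
The last term has norm $O(\epsilon)$. Hence, for some $c_0>0$ and all small $\epsilon$,
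\begin{equation}\label{b2}
\mathcal E(v')\le c\,\epsilon^2,\qquad\|\mu_{v'}-\mu^*\|_T\ge2c_0\sqrt\epsilon .
\end{equation}

Let $\mathcal G$ be the event that $x_1(t)\ge t/2$ on $[\epsilon,T]$ and
$\int_0^T|\mu-\mu^*|^2\dd t\le c_0^2\epsilon$. Under $v^*$, inequality \eqref{b1} gives
$\|\mu-\mu^*\|\to0$ as $\iota\to0$. Thus $x\to x^*$ uniformly on $[0,T]$ in
probability. Choose $\iota\le\epsilon^2$ so that $\mathbb P_{v^*}(\mathcal G)\ge1/2$.

Let $\tau$ be the infimum of the times in $[\epsilon,T]$ with $x_1(t)<t/2$, or $T$ if
there are none. Put $\theta=(v'-v^*)/(\sigma x_1)$ on $(\epsilon,\tau)$ and $\theta=0$
elsewhere. Then
\[
\int_0^T\theta^2\dd t\le c\int_\epsilon^T\frac{\epsilon}{t^2}\,\dd t\le c_1,
\]
with $c_1$ independent of $\epsilon$. Let
$Z=\exp(\int_0^T\theta\,\dd W-\frac12\int_0^T\theta^2\dd t)$. By Girsanov's theorem,
under the measure with density $Z$ the process $x$ solves the closed loop with
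disturbance $v'$ up to time $\tau$. On $\mathcal G$ we have $\tau=T$. Uniqueness and the
Cauchy--Schwarz inequality give
\[
\mathbb P_{v'}(\mathcal G)\ge\Ex[Z\mathbf 1_{\mathcal G}]
\ge\frac{\mathbb P_{v^*}(\mathcal G)^2}{\Ex Z^{-1}}\ge\frac{e^{-c_1}}4 .
\]
By \eqref{b2}, under $v'$ we therefore have
$\|\mu-\mu_{v'}\|^2\ge c_0^2e^{-c_1}\epsilon/4$. But \eqref{b1} and \eqref{b2} bound the
same quantity by $c\,\epsilon^2$. This is a contradiction for small $\epsilon$.\qed

\end{document}
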